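# Ergodicity without a Central Limit Theorem for the Jumping Adaptive Multimodal Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jumping Adaptive Multimodal Sampler (JAMS) of Pompe, Holmes and Łatuszyński attaches a mode label to every sample and estimates one covariance matrix per label. When adaptation is restricted to a compact set, their theory gives convergence in law and a law of large numbers for the unlabelled chain. We show that these results cannot be extended to the labels, to the adapted parameters, or to a central limit theorem.

We treat JAMS with Student $t$ auxiliary densities and independent Student $t$ jumps, with more than four degrees of freedom, adapting either everywhere or on a sufficiently large ball. In every sufficiently large dimension $d$ we construct a target with exactly three local maxima, all known to the sampler. It lies within $O(1/d)$ in total variation of a mixture of three skewed log-concave product densities. After a long idealised burn-in, the covariance estimates oscillate for ever with high probability, with amplitude bounded below uniformly in $d$. The law of the label does not converge, and the rescaled Monte Carlo error of an indicator function has no limit law.

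These facts follow from a general theorem. With three modes, the adaptation can reproduce any inward-pointing vector field on a ball, up to a time change and an arbitrarily small $C^1$ error.

## 1. Introduction

An adaptive Markov chain Monte Carlo (MCMC) algorithm is expected to sample from its target and to settle on a transition kernel. For the Adaptive Metropolis algorithm [10] the second property follows from a law of large numbers for second moments. Multimodal targets call for a separate covariance matrix at each mode, and hence for a rule that allocates samples to modes. JAMS [18] does this with an auxiliary label, whose conditional law given the position is computed from the current estimates. The estimates therefore select the data from which they are updated.

Pompe, Holmes and Łatuszyński prove that this feedback leaves the marginal law of the position asymptotically correct. Their results leave three questions open.

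1. Do the adapted covariance matrices converge?
2. Does the law of the label converge, so that label frequencies estimate well-defined mode weights?
3. Do averages of bounded functions of the position satisfy a central limit theorem (CLT)?

We show that all three answers can be negative, even when the modes are known exactly and the kernels are simultaneously uniformly ergodic.

### 1.1. Other approaches

Ergodicity of adaptive MCMC does not require the parameter to converge [19]. The available CLTs assume, or first establish, convergence of the parameter or of the averaged conditional variance. See [1, 8], Theorem 1 of [7], and Assumption (A4) and Lemma 18 of [14]. For adaptation by on-line EM a likelihood provides a Lyapunov function [1, 6], and EM is used for regional adaptation in [3]. We know of no earlier result on whether the parameters of JAMS converge.

The counterexamples to ergodicity in [7, 15, 19] use adaptation rules designed for the purpose. Atchadé [2] shows that adaptation can inflate the variance in a CLT that nevertheless holds. Here the adaptation rule is the published one, and only the target is designed.

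That urn processes and stochastic approximations can follow periodic orbits is due to Benaïm and Hirsch [4, 5]. Realising arbitrary dynamics within a given class of equations goes back to Smale [20]. Doing so on a centre manifold is a method of Poláčik [17], and sums of ridge functions serve this purpose for neural networks [9, 21]. We borrow these ideas. The new task is to realise such a network by moment matching, where the only freedom is the placement of positive mass and there are only three labels.

### 1.2. Contribution

JAMS centres each auxiliary density at a *mode*, but centres the corresponding empirical covariance at a *mean*. For a skewed product density these points are at distance of order $\sqrt d$. As a result, two pieces of mass near the boundary between regions influence each other's labels asymmetrically.

We show that, with Student $t$ densities in high dimension, this asymmetry can produce essentially arbitrary dynamics (Theorem 3.2). For a periodic example we then approximate the law of the Monte Carlo error after an idealised burn-in. It is close to a Gaussian whose variance oscillates in $\log n$ by as large a factor as we wish (Theorem 3.3). For restricted adaptation the mean square error is still $O(1/n)$ (Proposition 3.1), so the usual rate survives and the limit law does not.

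Section 2 describes the algorithm, Section 3 states the results, Section 4 constructs the example, and Section 5 discusses its scope. The remaining proofs are in the Supplementary Material.

## 2. The sampler

### 2.1. Main algorithm

Let $\pi$ be a positive density on $\mathbb R^d$ with modes $\mu_1,\mu_2,\mu_3$. A parameter $\gamma=(w,\Sigma_1,\Sigma_2,\Sigma_3)$ consists of a probability vector with entries at least $\epsilon_w\in(0,1/3)$ and three positive definite matrices. Fix $\nu>4$, put $p=(d+\nu)/2$, and define the Student densities
$$Q_{\gamma,i}(x)\propto(\det\Sigma_i)^{-1/2}\{\nu'+(x-\mu_i)^T\Sigma_i^{-1}(x-\mu_i)\}^{-p}.$$
Here $\nu'=\nu$ if $\Sigma_i$ is read as a shape matrix and $\nu'=\nu-2$ if it is read as a covariance. The experiments of [18] use $\nu=7$. Set
$$\bar Q_\gamma=\sum_jw_jQ_{\gamma,j},\qquad r_{\gamma,i}=w_iQ_{\gamma,i}/\bar Q_\gamma,\qquad \tilde\pi_\gamma(x,i)=\pi(x)r_{\gamma,i}(x).$$

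The kernel $\tilde P_\gamma$ mixes two Metropolis–Hastings moves for $\tilde\pi_\gamma$. From $(x,i)$ it makes one of the following proposals.

- **Local move**, with probability $1-\epsilon$: keep $i$ and propose $y\sim N(x,2.38^2\Sigma_i/d)$.
- **Jump move**, with probability $\epsilon\in(0,1)$: propose label $k$ with a fixed probability $a_{ik}$, positive for $k\ne i$, and then $y\sim Q_{\gamma,k}$.

The state $\tilde X_n=(X_n,I_n)$ moves according to $\tilde P_{\Gamma_n}$. Let $T(x)=(1,x,xx^T)$, let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and let $A$ be the set on which samples are recorded. The running moments satisfy
$$s_{n+1}=s_n+\frac{H(\tilde X_{n+1})-s_n}{n+1},\qquad H(x,i)=1_A(x)\,e_i\otimes T(x).$$
Write $(s_i^{(0)},s_i^{(1)},s_i^{(2)})$ for the $i$th block of $s$. With $\beta>0$ fixed, the parameter $\gamma(s)$ is
$$w_i=\epsilon_w+(1-3\epsilon_w)\frac{s_i^{(0)}}{\sum_js_j^{(0)}},\qquad \Sigma_i=\frac{s_i^{(2)}}{s_i^{(0)}}-\Big(\frac{s_i^{(1)}}{s_i^{(0)}}\Big)^{\otimes2}+\beta I,$$
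where $x^{\otimes2}=xx^T$. To *refresh* one of the four blocks of $\Gamma_n$ is to copy it from $\gamma(s_n)$. We treat two versions.

- **(U) Unrestricted.** Here $A=\mathbb R^d$. At every $AC_2$-th visit to label $i$, the blocks $w$ and $\Sigma_i$ are refreshed. We set $\theta=1$.
- **(R) Restricted.** Here $A$ is a closed ball about the origin. All blocks are refreshed at scheduled times, provided $X_n\in A$. The schedule is independent of the chain and meets every interval $[n,n+C_0n^{1-\theta}]$ of the run, for fixed $C_0$ and $\theta\in(0,1]$.

These formalise Algorithms 1 and 4 of [18], once their initial scaling phase is over. The weight rule is that of their Supplementary Material B, with the convention that burn-in samples count towards the weights as well as the covariances.

### 2.2. Burn-in

The run starts at a time $n_0$. An *initial state* consists of a labelled position, a parameter, and moments $s_{n_0}$ that give every label positive mass and a positive semidefinite empirical covariance.

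Let $i(x)$ be the index of the mode nearest to $x$, and put
$$s^*=\int H(x,i(x))\,\pi(x)\,dx.$$
An *ideal burn-in of length $n_0$* returns $s_{n_0}=s^*$, $\Gamma_{n_0}=\gamma(s^*)$ and $\tilde X_{n_0}=(\mu_1,1)$. The sampler thus begins with the exact moments of the three regions.

## 3. Limit behaviour of JAMS

### 3.1. Overview of the assumptions

Fix one of the two versions and its tuning constants. Fix $\lambda>0$ and a strongly log-concave density $f$ on $\mathbb R$ with mode $0$, mean $\delta\ne0$ and variance $\sigma^2$. A shifted skew-normal density is an example.

Let $\mu_1,\mu_2,\mu_3$ be the vertices of an equilateral triangle centred at the origin, orthogonal to $(1,\dots,1)$, with $|\mu_i|=\lambda\sqrt d$. The reference target is
$$\pi_0(x)=\frac13\sum_{i=1}^3\prod_{j=1}^df(x_j-\mu_{i,j}).$$

We call a density $\pi$ a *$K$-perturbation* if

- it is smooth, positive and bounded by a multiple of a Gaussian density;
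- its local maxima are exactly $\mu_1,\mu_2,\mu_3$;
- $\|\pi-\pi_0\|_{TV}\le K/d$.

Such a density satisfies the tail condition of Theorem 4.1 of [18], which here reads
$$\sup_x\pi(x)(1+|x|)^{d+\nu}<\infty.\tag{3.1}$$

### 3.2. Theoretical results

The following positive statement comes from standard arguments [14, 18].

**Proposition 3.1.** *Consider version (R) under (3.1). From every initial state, the law of $X_n$ tends to $\pi$ in total variation. For bounded measurable $g$, the averages $n^{-1}\sum_{m\le n}g(X_m)$ tend to $\pi(g)$ almost surely, with mean square error $O(1/n)$.*

Let $\mathbb B$ be the closed unit ball of $\mathbb R^k$. Suppose we are given a vector field $G$ on $\mathbb B$, a map $\Psi$ from $\mathbb B$ to parameters, and $c>0$. We say that the run *follows $G$ from $(n_1,v_0)$* if
$$\Gamma_n-\Psi\big(v(c\log(n/n_1))\big)\to0,\qquad\text{where }\dot v=G(v),\quad v(0)=v_0 .$$

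**Theorem 3.2 (Arbitrary dynamics).** *Let $F$ be a polynomial vector field on $\mathbb R^k$ with $v\cdot F(v)<0$ for $|v|=1$. There is $K$ such that, for every sufficiently small $c>0$, there are $\kappa>0$ and $d_0$ with the following property.*

*Let $d\ge d_0$ and let $A$ contain the ball of radius $K\sqrt d$. Then there are a $K$-perturbation $\pi$, a vector field $G$ with $\|G-F\|_{C^1(\mathbb B)}\le Kc$, and a $C^1$ map $\Psi$ whose $\Sigma_1$-block satisfies*
$$\|\Sigma_1(\Psi(v))-\Sigma_1(\Psi(v'))\|_{\rm op}\ge\kappa|v-v'|,$$
*for which the following hold.*

*(a) There is $v^*$ with $|v^*|\le Kc$ such that, for each $\eta>0$, the run after an ideal burn-in follows $G$ from some $(n_0,v_0)$ with $|v_0-v^*|\le\eta$, with probability tending to $1$ as $n_0\to\infty$.*

*(b) From every initial state, with positive probability the run follows $G$ from some $(n_1,v_0)$ with $|v_0|\le Kc$.*

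Polynomials are dense in $C^1(\mathbb B)$, so every inward-pointing $C^1$ field can be approximated. In particular $G$ may have a hyperbolic strange attractor. A periodic orbit is enough for the questions of Section 1.

**Theorem 3.3 (Failure of the limit theorems).** *For every $M>1$ there are $K$, $\kappa>0$ and $d_0$ with the following property. If $d\ge d_0$ and $A$ contains the ball of radius $K\sqrt d$, there is a $K$-perturbation $\pi$ for which the following hold.*

*(a) From every initial state, with positive probability,*
$$\limsup_{m,n\to\infty}\|\Sigma_1(\Gamma_m)-\Sigma_1(\Gamma_n)\|_{\rm op}\ge\kappa .$$
*After an ideal burn-in this probability tends to $1$ as $n_0\to\infty$.*

*(b) After every sufficiently long ideal burn-in, $\mathbb P(I_n=1)$ has no limit, even in the Cesàro sense.*

*(c) There are a ball $B\subset\mathbb R^d$ and a positive continuous periodic function $\mathsf V$, with $\max\mathsf V\ge M\min\mathsf V$, such that after an ideal burn-in the error*
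$$E_n=n^{-1/2}\sum_{m=n_0+1}^n\{1_B(X_m)-\pi(B)\}$$
*satisfies*
$$\lim_{n_0\to\infty}\limsup_{n\to\infty}\,d_{\rm Kol}\Big(\mathcal L(E_n),\,N\big(0,\mathsf V(\log(n/n_0))\big)\Big)=0,$$
*where $d_{\rm Kol}$ is the Kolmogorov distance. Hence, for every sufficiently large $n_0$, $E_n$ does not converge in distribution.*

## 4. The example

The mean field of the recursion for $s_n$ is
$$\dot s=h(s)-s,\qquad h(s)=\int_Ar_{\gamma(s)}(x)\otimes T(x)\,\pi(x)\,dx.\tag{4.1}$$
We first design a system of fixed dimension that contains $F$, and then a target whose mean field approximates that system. A dilation of $\mathbb R^d$ multiplies $\beta$ and $\sigma^2$ by the same factor, so we assume $\sigma^2+\beta=1$.

### 4.1. A limiting system

Put $u_i=\mu_i/\sqrt d$, $u_0=(1,\dots,1)/\sqrt d$ and $m_i=u_i+\delta u_0$. The $i$th component of $\pi_0$ has mean $\sqrt d\,m_i$. Let $E_0$ be a subspace of dimension $2k+1$ that contains $u_0$ and is orthogonal to $u_1,u_2,u_3$. Let $E=E_0\oplus{\rm span}(u_1,u_2,u_3)$. Up to isometry this configuration does not depend on $d$.

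Let $\mathbb M=(\mathbb R\times E\times{\rm Sym}(E))^3$ be the space of labelled moments on $E$. For $y\in\mathbb M$, the second moment of label $i$ about $m_i$ is
$$Y_i(y)=y_i^{(2)}-y_i^{(1)}m_i^T-m_iy_i^{(1)T}+y_i^{(0)}m_i^{\otimes2}.$$

We shall choose finitely many *sites* $x_a\in E_0$. Each carries a smooth, compactly supported function $\varrho_a\ge0$ on the plane $\mathbb H=\{b\in\mathbb R^3:\sum b_i=0\}$. Write $\Pi$ for the projection onto $\mathbb H$, $\mathbf 1=(1,1,1)$, and $\chi(b)=e_{\arg\max_ib_i}$. Define
$$\ell_{a,i}(y)=(x_a-u_i)^TY_i(y)(x_a-u_i),\qquad \Phi_a(\ell)=\int_{\mathbb H}\chi(b+\ell)\varrho_a(b)\,db.$$
The limiting system is
$$\dot y=h_\infty(y)-y,\qquad h_\infty(y)=\sum_a\Phi_a(\ell_a(y))\otimes T(x_a).\tag{4.2}$$

Expanding $(x_a-u_i)\cdot(x_{a'}-m_i)$ gives, for every $\omega\in\mathbb R^3$,
$$\ell_a\big(\omega\otimes T(x_{a'})\big)=(x_a\cdot x_{a'}+\lambda^2-\delta\,u_0\cdot x_a)^2\,\omega.\tag{4.3}$$
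The coefficient is not symmetric in $a$ and $a'$. This is the only use we make of skewness.

**Lemma 4.1.** *Let $\omega=e_i-e_j$ with $i\ne j$, let $\phi$ be smooth and nondecreasing, and let $M_0>0$. There is a smooth compactly supported $\varrho\ge0$ whose response is*
$$\Phi(\ell)=\phi(\omega\cdot\ell)\,\omega+C\mathbf 1\qquad\text{for }|\Pi\ell|\le M_0,$$
*with $C$ a constant.*

Each site will have a response of this form, with data $\omega_a,\phi_a,C_a$. Put
$$R_a(y)=\omega_a\cdot\ell_a(y),\qquad W_a=\omega_a\otimes T(x_a),\qquad y^*=\sum_aC_a\mathbf 1\otimes T(x_a).$$
By (4.3), $\Pi\ell_a(y^*)=0$ for every $a$. So on any prescribed bounded set of values of $\bar y=y-y^*$, a large enough $M_0$ turns (4.2) into
$$\dot{\bar y}=-\bar y+\sum_a\phi_a(R_a(\bar y))\,W_a.\tag{4.4}$$

**Sites that store $v$.** Fix $D>2k\lambda^2$. Choose $2k$ sites $x_j^\pm\in E_0$, $1\le j\le k$, orthogonal to $u_0$. We require $x_a\cdot x_{a'}+\lambda^2$ to equal $2D$ when $a=a'$, to equal $D$ for the two members of a pair $x_j^+,x_j^-$, and to vanish otherwise. The required Gram matrix has smallest eigenvalue at least $D-2k\lambda^2$, so these sites exist and are linearly independent. Give them
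$$\omega_+=e_1-e_3,\qquad\omega_-=e_2-e_3,\qquad\phi(t)=t/(9D^2).$$

Their contribution to (4.4) is a linear map $\mathsf L$. By (4.3), the matrix $(R_a(W_{a'}))$ over these sites is block diagonal with blocks $D^2\begin{pmatrix}8&1\\1&8\end{pmatrix}$. It is invertible, so $\mathbb M$ is the direct sum of the span of these $W_a$ and the common kernel of these $R_a$. Hence $\mathsf L$ is diagonalisable with eigenvalues $1$, $7/9$ and $0$. The right and left eigenvectors for the eigenvalue $1$ are
$$N_j=W_j^++W_j^-,\qquad v_j=(R_j^++R_j^-)/(18D^2),$$
and they form dual families. Extend $N_1,\dots,N_k$ to an eigenbasis, declare it orthonormal, and write $\bar y=\sum_jv_jN_j+y^\perp$.

**Sites that drive $v$.** Powers of linear forms span the polynomials, and every polynomial in one variable is a difference of two increasing ones. We may therefore write
$$F(v)=\sum_lP_l(\xi_l\cdot v)\,\xi_l',$$
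with increasing polynomials $P_l$ and vectors $\xi_l,\xi'_l\in\mathbb R^k$. For each $l$ add a site $x_l$ with $\omega_l=e_1-e_2$, $\phi_l=cP_l$ and $\delta\,u_0\cdot x_l=1$. Its function $\varrho_l$ is $c$ times a fixed function.

The numbers $t_j^\pm=x_l\cdot x_j^\pm+\lambda^2$ are free, because $u_0$ and the storing sites form a basis of $E_0$. By (4.3),
$$R_l(N_j)=(t_j^+-1)^2-(t_j^--1)^2,\qquad 18D^2\,v_j(W_l)=(t_j^+)^2-(t_j^-)^2 .$$
We want $R_l(N_j)=\xi_{l,j}$ and $v_j(W_l)=\xi'_{l,j}$. Subtracting the equations gives
$$2(t_j^+-t_j^-)=18D^2\xi'_{l,j}-\xi_{l,j}.$$
If this is nonzero, the second equation determines $t_j^++t_j^-$. If $\xi_{l,j}=\xi'_{l,j}=0$, take $t_j^\pm=0$. No other case occurs once $\xi'_l$ is multiplied, and $P_l$ divided, by a generic positive number.

With $M_0$ large, we have obtained on $\{|v|\le3,\ |y^\perp|\le3\}$
$$h_\infty(y)-y=(\mathsf L-I)y^\perp+c\,\mathcal N(v,y^\perp).\tag{4.5}$$
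Here $\mathcal N$ is a polynomial independent of $c$, and its $v$-component at $y^\perp=0$ is $F(v)$.

### 4.2. The target

For $b\in\mathbb H$ let $\iota(b)=\sum_jb_ju_j/(3\lambda^2)$, so that $2u_i\cdot\iota(b)=b_i$. For small $\tau>0$ put $x_a(b)=x_a+\tau\iota(b)$. Let $\varpi_a$ be the image of $\varrho_a(b)\,db$ under $b\mapsto\sqrt d\,x_a(b)$, and define the probability measure
$$\hat\pi=Z^{-1}\Big(\pi_0+\frac\tau{3d}\sum_a\varpi_a\Big).$$
The target will be a smooth approximation of $\hat\pi$ with no additional local maxima.

Let $s^0$ be the moments of $\pi_0$, labelled by component. Let $J$ multiply the three parts of each block of $y$ by $1$, $\sqrt d$ and $d$. For $\zeta$ in the full moment space, with its Euclidean norm, put
$$s(y,\zeta)=Z^{-1}\Big(s^0+\frac\tau{3d}Jy+d^{-10}\zeta\Big).$$
Write $z=(y^\perp,\zeta)$ and $\mathcal D=\{|v|\le3,\ |z|\le3\}$. The image $\mathcal S=s(\mathcal D)$ is compact and convex. Since $s(\cdot)$ is affine and onto, it maps the interior of $\mathcal D$ into the interior of $\mathcal S$.

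Finally, let $u\in E_0$ be a unit vector orthogonal to $u_0$ and to every storing site except $x_1^+$. Put $\Lambda=p\tau(u\cdot x_1^+)^2>0$. Let $\alpha_\gamma(x,i)$ be the probability that $\tilde P_\gamma$ accepts a move from $(x,i)$.

**Proposition 4.2.** *Fix $c\in(0,1]$. Take $\tau\le c$ sufficiently small and then $d\ge1/(c\tau)$ sufficiently large. If $A$ contains the ball of radius $K\sqrt d$, there is a $K$-perturbation $\pi$ with $\pi(A^c)\le d^{-2}$ and the following properties on $\mathcal D$, where $\gamma=\gamma(s(y,\zeta))$.*

*(i) $\Sigma_i=I+\tau Y_i(y)+O(1/d)$ in operator norm, together with two derivatives.*

*(ii) $h(s(y,\zeta))=s(h_1(y,\zeta),h_2(y,\zeta))$ for smooth maps with $\|h_1-h_\infty\|_{C^1}+\|h_2\|_{C^1}\le c^2$.*

*(iii) $s^*=s(y_0,\zeta_0)$ with $|y_0-y^*|+|\zeta_0|=O(c)$.*

*(iv) There are a point $x^*$ and a number $C_*$ such that, for each $i$,*
$$\log\alpha_\gamma(x^*,i)=C_*+\Lambda\{|v_1|+O(c+|z|)\}.$$

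*The constant $K$ and the implied constants do not depend on $c$, $\tau$ or $d$.*

## 5. Summary and discussion

The definition of ergodicity in [18] concerns the position alone. Theorem 3.3 shows that this restriction is necessary for JAMS itself, and that a CLT needs hypotheses beyond those of their Theorem 4.1. Knowing all the modes and starting from exact regional moments do not supply them.

The targets are purpose-built. They may have thin ridges and very high peaks, and we give no useful bound on $d_0$ or $n_0$. The results therefore limit what general theorems can say, and make no claim about typical posteriors. We have not treated deterministic jumps or Gaussian auxiliary densities.

Identity (4.3) suggests taking second moments about $\mu_i$, which would remove the term responsible for the asymmetry. Whether such a change, or a full EM update, restores a CLT in general is not settled here.

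## Supplementary Material

## 6. Proofs for Section 4

### Proof of Lemma 4.1

Let $l$ be the third label, and use the coordinates $t=b_j-b_i$ and $t'=b_l$ on $\mathbb H$. Consider the measure $\phi'(t)\rho_1(t)\rho_2(t')\,dt\,dt'$. Here $\rho_1$ is a smooth cut-off equal to $1$ on $[-2M_0,2M_0]$, and $\rho_2$ is a smooth probability density with compact support far out on the negative axis.

For $|\Pi\ell|\le M_0$, coordinate $l$ of $b+\ell$ is never the largest. Coordinate $i$ is the largest exactly when $t<\omega\cdot\ell$. The response is therefore $\phi(\omega\cdot\ell)\omega$ plus a constant vector. A bump deep inside the cone where $b_m$ is largest adds an arbitrary nonnegative multiple of $e_m$. Three such bumps make the constant vector a multiple of $\mathbf 1$. ∎

### Prescribing the local maxima

**Lemma 6.1.** *Let $d\ge2$, let $\varphi$ be a probability density with finite second moment, and let $\mu_1,\mu_2,\mu_3,x^*$ be distinct. For every $\eta>0$ there is a smooth positive density $\pi\le Ce^{-|x|^2}$ whose local maxima are exactly the $\mu_i$, and such that*
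$$\int(1+|x|^2)|\pi-\varphi|<\eta,\qquad|\pi(x^*)-1|<\eta.$$

*Proof.* We may assume $\varphi$ is continuous with compact support. Let $U$ be a smooth function on $\mathbb R$ with exactly three local minima and $U(t)=t^2$ for large $|t|$. Put
$$\varphi_0(x)=C\exp\{-U(x_1)-x_2^2-\dots-x_d^2\},$$
with $C$ so large that $\max\varphi_0>1+\max\varphi$. This function has exactly three local maxima.

Take a large open ball $O$ about the origin containing these maxima, the four given points and the support of $\varphi$. Put $\underline\varphi=2\inf_O\varphi_0$. Both $\int_{O^c}(1+|x|^2)\varphi_0$ and $\underline\varphi\int_O(1+|x|^2)$ tend to zero as $O$ grows.

Cover $O$, up to a set of small measure, by finitely many small disjoint closed balls in $O$ that avoid the four points. Call their centres $o_j$. Every value strictly between $\inf_O\varphi_0$ and $\max\varphi_0$ is taken infinitely often in $O$. So we can choose distinct points $o_j'$ and $o_*'$ in $O$ with $\varphi_0(o_j')=\varphi(o_j)\vee\underline\varphi$ and $\varphi_0(o_*')=1$.

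On a connected manifold of dimension at least two, compactly supported diffeomorphisms act transitively on tuples of distinct points [16]. Let $\Theta_2$ be one supported in $O$ that sends $o_j$ to $o_j'$, $x^*$ to $o_*'$, and the $\mu_i$ to the maxima of $\varphi_0$. Let $\Theta_1$ be a diffeomorphism supported in the small balls that contracts all but a thin shell of each into a tiny neighbourhood of its centre.

The function $\varphi_0\circ\Theta_2\circ\Theta_1$ has the required local maxima, equals $1$ at $x^*$, and equals $\varphi_0$ outside $O$. It is bounded by $\max\varphi_0$, and on $O$ it is as close as we wish in measure to $\varphi\vee\underline\varphi$. Normalising it proves the lemma. ∎

### Proof of Proposition 4.2

**Part (i).** At $\zeta=0$, taking moments about $\sqrt d\,m_i$ gives
$$\Sigma_i=\beta I+\frac{\sigma^2I+\tau Y_i(y)}{1+\tau y_i^{(0)}/d}-\frac{\tau^2}{d}\,\frac{(y_i^{(1)}-y_i^{(0)}m_i)^{\otimes2}}{(1+\tau y_i^{(0)}/d)^2}.$$
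On $\mathcal S$, derivatives of $\Sigma_i$ in $s$ of any fixed order are $O(d)$, and $\partial s/\partial y=O(1)$. So $\zeta$ contributes $O(d^{-9})$, with derivatives, and (i) follows. Since $Y_i$ has rank at most $2k+3$, $\log\det\Sigma_i$ is $O(1)$ in $C^2$. The same is true of $\log w_i$.

**The sites.** Define
$$h_1(y,\zeta)=\sum_a\int r_\gamma\big(\sqrt d\,x_a(b)\big)\otimes T(x_a(b))\,\varrho_a(b)\,db.$$
Let $b$ range over a fixed ball that contains the supports in its interior, and put $\kappa_a=|x_a|^2+\lambda^2$. By (i),
$$\frac{\nu'}d+(x_a(b)-u_i)^T\Sigma_i^{-1}(x_a(b)-u_i)=\kappa_a-\tau\{b_i+\ell_{a,i}(y)\}+O(\tau^2+1/d).$$
Taking logarithms shows that $r_{\gamma,i}(\sqrt d\,x_a(b))$ is proportional, as a function of $i$, to $\exp(p\tau b_i'/\kappa_a)$, where $b'\in\mathbb H$ satisfies
$$b'=b+\Pi\ell_a(y)+O\big(\tau+1/(\tau d)\big).$$
The error is bounded in $C^2$, jointly in $(b,y,\zeta)$.

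When this error is small, $b\mapsto b'$ is a diffeomorphism onto its image, and we use $b'$ as the variable of integration. The factor $r_\gamma$ then no longer depends on $(y,\zeta)$. As $\tau\to0$ and $\tau d\to\infty$, it tends boundedly and almost everywhere to $\chi(b')$. The remaining factor, including the Jacobian, is supported in a fixed compact set. It tends uniformly to $T(x_a)\varrho_a(b'-\Pi\ell_a(y))$, together with its first derivative in $(y,\zeta)$.

Hence $h_1-h_\infty\to0$ in $C^1(\mathcal D)$. Fix $\tau$ so that this distance is at most $c^2/2$ for all large $d$.

**The three components.** Let $x$ be drawn from component $i$ of $\pi_0$. Its coordinates are independent and sub-Gaussian, and $\mu_i-\mu_j\perp u_0$. By Bernstein's inequality, outside an event of probability $e^{-\Omega(d)}$ we have
$$|x-\mu_i|^2/d\approx\sigma^2+\delta^2,\qquad|x-\mu_j|^2/d\approx\sigma^2+\delta^2+3\lambda^2\quad(j\ne i),$$
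to within any fixed tolerance. On this event $i(x)=i$, and $x\in A$ if $K$ is large. For small $\tau$, part (i) also gives $1-r_{\gamma,i}(x)\le e^{-\Omega(d)}$ there.

The derivatives of $\log(w_jQ_{\gamma,j}(x))$ in $(y,\zeta)$ are $O(d)$, uniformly in $x$. Those of $r_\gamma(x)$ are therefore $O(d)(1-r_{\gamma,i}(x))$. By the Cauchy–Schwarz inequality,
$$\Big\|\int_Ar_\gamma\otimes T\,d\pi_0-s^0\Big\|_{C^1(\mathcal D)}+\Big|\int H(x,i(x))\,d\pi_0-s^0\Big|\le e^{-\Omega(d)}.$$

Enlarge $K$ so that every $\varpi_a$ is supported in the interior of $A$. Then (ii) holds for $\hat\pi$ with strict inequality, with $h_2$ equal to $d^{10}$ times the first difference above. The mode nearest to $\sqrt d\,x_a(b)$ is the one with the largest $b_i$. So (iii) holds for $\hat\pi$, with
$$y_0=\sum_a\int\chi(b)\otimes T(x_a(b))\varrho_a(b)\,db=\sum_a\Phi_a(0)\otimes T(x_a)+O(\tau)=y^*+O(c).$$

**Smoothing.** Fix $d$ and put $x^*=Lu$, with $L$ chosen below. Mollify the $\varpi_a$ and apply Lemma 6.1. This gives $K$-perturbations $\pi$ that tend weakly to $\hat\pi$, with uniformly integrable second moments and $\pi(x^*)\to1$.

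The boundaries of $A$ and of the three nearest-mode cells are $\hat\pi$-null. The integrand $r_\gamma\otimes T$ and its derivative in $(y,\zeta)$ are jointly continuous and at most a constant times $1+|x|^2$. Therefore (ii), (iii) and $\pi(A^c)\le d^{-2}$ hold far enough along the sequence. We also assume $\pi(x^*)\in[1/2,2]$.

**Part (iv).** The probability of an accepted jump from $(x^*,i)$ is
$$\epsilon\sum_k\int\min\Big\{a_{ik}Q_{\gamma,k}(x),\ a_{ki}\,\tilde\pi_\gamma(x,k)\frac{\bar Q_\gamma(x^*)}{w_i\pi(x^*)}\Big\}dx .$$
This is at most $2\bar Q_\gamma(x^*)/\epsilon_w$.

As $L\to\infty$, the integral $\int\min\{Q_{\gamma,k}/\bar Q_\gamma(x^*),\ \pi_0r_{\gamma,k}\}$ tends to $\int\pi_0r_{\gamma,k}=1/3+o_d(1)$, uniformly on $\mathcal D$. Replacing $\pi_0$ by $\pi$ changes it by $O(1/d)$. So for large $L$ the jump probability is also at least a constant times $\bar Q_\gamma(x^*)$, with a constant independent of $d$.

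The probability of an accepted local move is at most
$$C_d\big\{\pi(|x|>L/2)+e^{-L^2/C_d}\big\},$$
because $r_{\gamma,i}$ is bounded below uniformly in $x$ and the proposal is Gaussian. For $\hat\pi$ this bound decays faster than every power of $L$, whereas $\bar Q_\gamma(x^*)\ge L^{-2p}/C_d$. Choose $L$ large and then $\pi$ far along the sequence, so that the bound is at most $\bar Q_\gamma(x^*)$. We obtain $\log\alpha_\gamma(x^*,i)=\log\bar Q_\gamma(x^*)+O(1)$.

For large $L$, part (i) gives
$$\log\bar Q_\gamma(Lu)={\rm const}+p\tau\Big\{\max_ju^TY_j(y)u+O\big(\tau+1/(\tau d)\big)\Big\}.$$
The number $u^TY_j(y^*)u$ does not depend on $j$. By the choice of $u$,
$$u^TY_j(\bar y)u=(u\cdot x_1^+)^2\,v_1\,\omega_{+,j}+O(|z|).$$
Since $\omega_+=(1,0,-1)$, part (iv) follows. ∎

## 7. Proofs for Section 3

In the probabilistic estimates, constants may depend on $d$ and $\pi$. Let $\mathcal Y_0$ be the set of parameters whose matrices have all eigenvalues in a fixed compact subinterval of $(0,\infty)$. Put $V(x)=1+|x|^4$.

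### The kernels

**Lemma 7.1.** *Under (3.1) there are $\delta_0>0$ and $C$ such that, for $\gamma,\gamma'\in\mathcal Y_0$,*

*(a) $\tilde P_\gamma((x,i),(dy,k))\ge\delta_0\,\pi(y)\,dy$ for $k\ne i$;*

*(b) $\sup_{\tilde x}\|\tilde P_\gamma(\tilde x,\cdot)-\tilde P_{\gamma'}(\tilde x,\cdot)\|_{TV}+\|\tilde\pi_\gamma-\tilde\pi_{\gamma'}\|_{TV}\le C|\gamma-\gamma'|$;*

*(c) $\tilde P_\gamma V\le(1-\delta_0/2)V+C$.*

*Proof.* All the $Q_{\gamma,i}$ are comparable to $(1+|x|)^{-d-\nu}$. Thus $r_{\gamma,k}$ and $Q_{\gamma,i}(x)/\tilde\pi_\gamma(x,i)$ are bounded below. Accepted jumps have density
$$\epsilon\min\big\{a_{ik}Q_{\gamma,k}(y),\ a_{ki}\tilde\pi_\gamma(y,k)Q_{\gamma,i}(x)/\tilde\pi_\gamma(x,i)\big\},$$
which gives (a).

The $\gamma$-derivatives of $\log Q_{\gamma,i}$ and $\log r_{\gamma,i}$ are bounded uniformly in $x$. So the acceptance probabilities are uniformly Lipschitz in $\gamma$. The proposals and $\tilde\pi_\gamma$ are Lipschitz in total variation, and (b) follows.

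Accepted jumps have probability at least $\delta_0$. They contribute at most $\max_k\int VQ_{\gamma,k}$ to $\tilde P_\gamma V$, which is bounded because $\nu>4$. A Gaussian step changes $V$ by at most $C(1+|x|^3)$ in mean absolute value. Hence $\tilde P_\gamma V\le(1-\delta_0)V+C(1+|x|^3)$, which implies (c). ∎

We record two consequences.

First, any two states leave a third label free, so by (a) the kernels contract total variation by the factor $1-\delta_0$. Let $g$ be a bounded function of $x$ with $\pi(g)=0$. Then $\hat g_\gamma=\sum_{m\ge0}\tilde P_\gamma^mg$ is uniformly bounded. It is Lipschitz in $\gamma$ in the supremum norm, by (b) and the identities
$$(I-\tilde P_\gamma)(\hat g_\gamma-\hat g_{\gamma'})=(\tilde P_\gamma-\tilde P_{\gamma'})\hat g_{\gamma'},\qquad\tilde\pi_\gamma(\hat g_\gamma-\hat g_{\gamma'})=(\tilde\pi_{\gamma'}-\tilde\pi_\gamma)\hat g_{\gamma'}.$$
As in [1, 14], as long as $\Gamma_m\in\mathcal Y_0$,
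$$\sum_{m\le n}g(X_m)=\mathsf M_n+O\Big(1+\sum_{m\le n}|\Gamma_m-\Gamma_{m-1}|\Big).\tag{7.1}$$
Here $\mathsf M_n$ is a martingale with bounded increments $\hat g_{\Gamma_m}(\tilde X_{m+1})-\tilde P_{\Gamma_m}\hat g_{\Gamma_m}(\tilde X_m)$.

Second, by (a), each step enters $A$, and each pair of steps enters $A\times\{i\}$, with conditional probability bounded below. Put $l(n)=\lceil n^{1-\theta/2}\rceil$. In both versions, for $n\ge n_0+l(n)$,
$$\mathbb P\big(\text{some block is not refreshed in }(n-l(n),n]\big)\le Cn^{-2}.\tag{7.2}$$

### Proof of Proposition 3.1

In version (R) the parameter stays in some $\mathcal Y_0$. The $j$th recorded sample with label $i$ changes $\Sigma_i(\gamma(s_n))$ by $O(1/j)$, and the $j$th recorded sample overall changes the weights by $O(1/j)$. So the remainder in (7.1) is $O(\log n)$. The mean square bound follows, and Azuma's inequality gives the strong law.

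Every label is recorded with positive lower frequency. By (7.2) and the Borel–Cantelli lemma, the time since the last refresh is $o(n)$. Thus $\Gamma_{n+1}-\Gamma_n\to0$ almost surely. Theorem 3.2 of [18] states that the law of $X_n$ tends to $\pi$ if the kernels are simultaneously uniformly ergodic and the uniform total variation distance between successive kernels tends to zero in probability. Lemma 7.1 now supplies both conditions. ∎

### Averaging

From now on $\pi$ is the target of Proposition 4.2, and $\mathcal Y_0$ corresponds to eigenvalues in $[1/2,2]$. The *guarded* algorithm uses $\gamma^\sharp(s)=\gamma({\rm proj}_{\mathcal S}s)$ in place of $\gamma(s)$. This map is Lipschitz with values in $\mathcal Y_0$. The two algorithms agree until $s_n$ leaves $\mathcal S$. Put $h^\sharp(s)=h({\rm proj}_{\mathcal S}s)$ and $\vartheta=\theta/16$.

**Lemma 7.2.** *Start the guarded algorithm at time $n_0$ with $X_{n_0}$ in a fixed bounded set, $s_{n_0}\in\mathcal S$ and $\Gamma_{n_0}\in\mathcal Y_0$. There is a random path with*
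$$\dot{\bar s}=h^\sharp(\bar s)-\bar s+\mathsf e(t),\qquad\bar s(0)=s_{n_0},$$
*such that, uniformly in the start,*
$$\mathbb E\int_0^\infty e^{\vartheta t}|\mathsf e(t)|\,dt+\mathbb E\sup_{n\ge n_0}|s_n-\bar s(\log(n/n_0))|^2\to0\qquad(n_0\to\infty).$$
*Moreover $s_n-\bar s(\log(n/n_0))\to0$ and $\Gamma_n-\gamma^\sharp(s_n)\to0$ almost surely as $n\to\infty$.*

*Proof.* Lemma 7.1(c) gives $\sup_n\mathbb E|H(\tilde X_n)|^2\le C$, and so $\mathbb E|s_{n+1}-s_n|\le C/n$. Let $n\ge n_0+l(n)$, $q=\lceil n^{\theta/4}\rceil$ and $\gamma=\gamma^\sharp(s_n)$. By (7.2),
$$\mathbb E|\Gamma_m-\gamma|\le Cn^{-\theta/2}\qquad(n\le m\le n+q).\tag{7.3}$$
We claim that, for any family of functions with $|U_\gamma|^2\le CV$,
$$\mathbb E\Big|\frac1q\sum_{m=n+1}^{n+q}U_\gamma(\tilde X_m)-\tilde\pi_\gamma(U_\gamma)\Big|\le Cn^{-\theta/8}.\tag{7.4}$$

Following [19], couple the run with a chain that has the fixed kernel $\tilde P_\gamma$ and starts at $\tilde X_n$. By (7.3) and Lemma 7.1(b), they separate within $q$ steps with probability at most $Cqn^{-\theta/2}$. By Cauchy–Schwarz this costs $Cn^{-\theta/8}$ in (7.4). Next couple the fixed-kernel chain with a stationary copy. The coupling time has geometric tails, so this costs $C/q$. The stationary chain is reversible and has a uniform spectral gap, so its average has error at most $Cq^{-1/2}$. This proves (7.4).

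Define block times by $n_{j+1}=n_j+\lceil n_j^{\theta/4}\rceil$, and let $t_j=\log(n_j/n_0)$. Let $\bar H_j$ be the average of $H(\tilde X_m)$ over $n_j<m\le n_{j+1}$, and solve $\dot{\bar s}=\bar H_j-\bar s$ on $[t_j,t_{j+1}]$. By induction on $j$, for $n_j\le n\le n_{j+1}$,
$$s_n-\bar s(\log(n/n_0))=\frac1n\sum_{m=n_j+1}^n\{H(\tilde X_m)-\bar H_j\}.$$
The maximum of this over the block has second moment at most $C(n_{j+1}-n_j)^2/n_j^2$. These bounds sum to $O(n_0^{\theta/4-1})$, which proves both statements about $s_n-\bar s$.

Set $\mathsf e(t)=\bar H_j-h^\sharp(\bar s(t))$ on block $j$. By (7.4), $\mathbb E|\mathsf e(t)|\le C(n_0e^t)^{-\theta/8}$, except on an initial interval of length $O(n_0^{-\theta/2})$, where $\mathbb E|\mathsf e(t)|\le C$. This proves the integral bound.

In particular $\mathsf e$ is almost surely integrable, so $\bar s$ is bounded and uniformly continuous. By (7.2), eventually every block of $\Gamma_n$ has been refreshed in the last $l(n)=o(n)$ steps. Hence $\Gamma_n-\gamma^\sharp(s_n)\to0$. ∎

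### Reduction to a centre manifold

**Lemma 7.3.** *Let $\mathsf A$ be symmetric with spectrum in $[2/9,1]$. Let $(\mathsf f,\mathsf g)$ be smooth and compactly supported, with $C^1$ norm at most $\varkappa$. Consider*
$$\dot v=\mathsf f(v,z),\qquad\dot z=-\mathsf Az+\mathsf g(v,z)+\mathsf e(t),\qquad\mathcal E=\int_0^\infty e^{\vartheta t}|\mathsf e(t)|\,dt<\infty .$$
*If $\varkappa$ is small enough, there is a map $\psi$, independent of $\mathsf e$, with $\|\psi\|_{C^1}\le C\varkappa$ and the following property. Let $\varphi_t$ be the flow of $\mathsf f(v,\psi(v))$. Every solution has a point $v_\infty$ such that, for all $t\ge0$,*
$$|v(t)-\varphi_t(v_\infty)|+|z(t)-\psi(\varphi_t(v_\infty))|\le Ce^{-\vartheta t/2}\{|z(0)-\psi(v(0))|+\mathcal E\}.$$
*For a fixed initial point, $v_\infty$ converges as $\mathcal E\to0$. The threshold for $\varkappa$ and the constant $C$ depend only on $\vartheta$.*

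*Proof.* We use the global centre manifold theorem in the following form [13, Section 6.1]. If the nonlinearity is smooth and its $C^1$ norm is below a threshold determined by the spectral bounds on $\mathsf A$, the unforced system has an invariant graph $z=\psi(v)$, with $\psi$ bounded and $C^1$ and $\|D\psi\|\le1$. The theorem holds in Hilbert space, so the threshold does not depend on the dimension.

We take $\varkappa\le\vartheta/8$. Then $\|D\varphi_t\|\le e^{2\varkappa|t|}$, and the identity
$$\psi(v)=\int_{-\infty}^0e^{t\mathsf A}\,\mathsf g\big(\varphi_t(v),\psi(\varphi_t(v))\big)\,dt$$
gives $\|\psi\|_{C^1}\le C\varkappa$.

Put $\Delta=z-\psi(v)$ and $\mathcal E'=|\Delta(0)|+\mathcal E$. Subtracting the invariance equation for $\psi$ yields
$$\frac d{dt}|\Delta|\le-(2/9-2\varkappa)|\Delta|+|\mathsf e|.$$
So the supremum and the integral of $e^{\vartheta t}|\Delta(t)|$ are at most $C\mathcal E'$. Next,
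$$\Big|\frac d{dt}\varphi_{-t}(v(t))\Big|\le\varkappa e^{2\varkappa t}|\Delta(t)|.$$
Thus $\varphi_{-t}(v(t))$ has a limit $v_\infty$, and lies within $Ce^{-(\vartheta-2\varkappa)t}\mathcal E'$ of it. Applying $\varphi_t$ gives the stated bound.

This convergence is uniform over $\mathcal E\le1$. For fixed $t$, Gronwall's inequality shows that $v(t)$ tends to the unforced solution as $\mathcal E\to0$. Hence $v_\infty$ converges. ∎

### Proof of Theorem 3.2

**The reduced field.** By Proposition 4.2(ii), the map $s(\cdot)$ carries solutions of
$$\dot y=h_1-y,\qquad\dot\zeta=h_2-\zeta$$
in $\mathcal D$ to solutions of (4.1). By (4.5), this system has the form in Lemma 7.3, with $\mathsf A=I-\mathsf L$ on $y^\perp$ and $\mathsf A=I$ on $\zeta$. Multiply its nonlinear part by a smooth cut-off in $|v|$ and $|z|$, supported in $\mathcal D$ and equal to $1$ for $|v|,|z|\le2$. Then $\varkappa=O(c)$, uniformly in $d$.

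Let $\mathsf s(v)$ be the value of $s(\cdot)$ at $(v,\psi(v))$, and define on $\mathbb B$
$$G(v)=c^{-1}\mathsf f(v,\psi(v)),\qquad\Psi(v)=\gamma(\mathsf s(v)).$$
Since $\|\psi\|_{C^1}=O(c)$, (4.5) and Proposition 4.2(ii) give $\|G-F\|_{C^1}=O(c)$. For small $c$ the field $G$ points inwards, so its forward orbits stay in $\mathbb B$.

The matrices $Y_1(N_j)=(x_j^+-m_1)^{\otimes2}$ are linearly independent. Proposition 4.2(i) therefore gives the lower bound on $\Sigma_1\circ\Psi$, with $\kappa$ a fixed multiple of $\tau$.

**Part (a).** Run the guarded algorithm and take $\bar s$ and $\mathsf e$ from Lemma 7.2. Solve the cut-off system from the point $(y_0,\zeta_0)$ of Proposition 4.2(iii), with forcing $Zd^{10}\mathsf e(t)$ in the $\zeta$-coordinate. As $d$ is fixed, $\mathcal E\to0$ in probability when $n_0\to\infty$.

If $\mathcal E\le c$, Lemma 7.3 gives $|v_\infty|=O(c)$, and for small $c$ the solution stays in $\{|v|,|z|\le3/2\}$. There the cut-off equals $1$. The image of the solution under $s(\cdot)$ thus solves the same equation as $\bar s$, and equals $\bar s$ by uniqueness. So $\bar s$ stays in a fixed compact subset of the interior of $\mathcal S$.

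By Lemma 7.2, with probability tending to $1$ we also have $s_n\in\mathcal S$ for all $n$. On this event the guard is never used, and
$$s_n-\mathsf s\big(\varphi_{\log(n/n_0)}(v_\infty)\big)\to0,\qquad\Gamma_n-\Psi\big(\varphi_{\log(n/n_0)}(v_\infty)\big)\to0.\tag{7.5}$$
The flow $\varphi_t$ is that of $cG$. Part (a) follows, with $v^*$ the limit of $v_\infty$ as $\mathcal E\to0$.

**Part (b).** The same argument applies from any sufficiently late time $n_1$ at which $X_{n_1}$ lies in a fixed ball, $\Gamma_{n_1}\in\mathcal Y_0$ and $|s_{n_1}-s^*|\le cd^{-10}$. It remains to reach such a state.

Feed the adaptation rule a sequence $(x_m,i(x_m))$ with the $x_m$ independent draws from $\pi$. Almost surely no $x_m$ lies on $\partial A$, the moments tend to $s^*$, every block is refreshed infinitely often, and the fixed ball is visited infinitely often. So the three conditions hold at arbitrarily late times, and they persist under small changes of the finitely many positions involved.

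Every transition of JAMS has an absolutely continuous part that is positive on all of $\mathbb R^d\times\{1,2,3\}$. The run therefore follows such a finite sequence, to any given accuracy, with positive probability. ∎

### Proof of Theorem 3.3

Apply Theorem 3.2 with $k=2$ and
$$F(v)=\big(\tfrac1{16}-|\tilde v|^2\big)\tilde v+(-\tilde v_2,\tilde v_1),\qquad\tilde v=v-(\tfrac14,0).$$
On the unit circle $v\cdot F(v)\le-\frac38+\frac14<0$. The circle $|\tilde v|=1/4$ is a hyperbolic attracting orbit. It passes through the origin and is traversed with angular speed $1$.

Hyperbolic attracting orbits persist under $C^1$-small perturbations, attract a uniform neighbourhood, and have a continuous asymptotic phase [11]. For small $c$, therefore, $G$ has such an orbit close to the circle, and it attracts $\{|v|\le Kc\}$.

Let $v^\circ$ be the periodic solution of $\dot v=G(v)$ to which the solution from $v^*$ is asymptotic. Put $\gamma^\circ(t)=\Psi(v^\circ(ct))$. By (7.5), after an ideal burn-in,
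$$\limsup_{n\to\infty}\Big\{\big|s_n-\mathsf s\big(v^\circ(c\log(n/n_0))\big)\big|+\big|\Gamma_n-\gamma^\circ(\log(n/n_0))\big|\Big\}\to0\tag{7.6}$$
in probability as $n_0\to\infty$. This holds for both the original and the guarded algorithm.

**Part (a).** The orbit has diameter at least $1/4$. The claim follows from Theorem 3.2, with $\kappa$ divided by $4$.

**Part (b).** The mass coordinates of each $N_j$ are $\omega_++\omega_-=(1,1,-2)$. Hence
$$\mathsf s_1^{(0)}(v)={\rm const}+\frac\tau{3Zd}\{v_1+v_2+O(c)\}.$$
On the circle, $v_1+v_2$ ranges over an interval of length $1/\sqrt2$. Since $s_{n,1}^{(0)}\in[0,1]$, (7.6) shows that for large $n_0$ the upper and lower limits of $\mathbb Es_{n,1}^{(0)}$ differ by at least $\tau/(10d)$.

In version (U), $\mathbb Es^{(0)}_{n,1}$ is the Cesàro mean of $\mathbb P(I_m=1)$, up to $o(1)$. In version (R), by Proposition 3.1, the two differ by at most $\pi(A^c)+o(1)\le d^{-2}+o(1)$. This proves (b) for large $d$.

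**Part (c): the variance of a fixed kernel.** Let $B$ be a small ball about $x^*$ and let $g=1_B-\pi(B)$. The asymptotic variance of $g$ under $\tilde P_\gamma$ is
$${\rm var}_\gamma=2\tilde\pi_\gamma(1_B\hat g_\gamma)-\pi(g^2).$$
Write $\tilde P_\gamma=(1-\alpha_\gamma)I+P'_\gamma$, where $P'_\gamma$ describes accepted moves. The Poisson equation becomes $\alpha_\gamma\hat g_\gamma=g+P'_\gamma\hat g_\gamma$.

We have $|\tilde P^m_\gamma g|\le(1-\delta_0)^m$ and $\tilde\pi_\gamma|\tilde P_\gamma^mg|\le2\pi(B)$. So $\hat g_\gamma$ stays bounded and tends to zero in $L^1(\tilde\pi_\gamma)$ as $B$ shrinks. For $x$ near $x^*$, the measures $P'_\gamma((x,i),\cdot)$ are tight with uniformly bounded densities, and $\tilde\pi_\gamma$ is bounded below on compact sets. Hence $P'_\gamma\hat g_\gamma\to0$ uniformly on $B$. As $\alpha_\gamma$ is continuous and positive,
$$\frac{{\rm var}_\gamma}{\pi(B)}\to2\sum_i\frac{r_{\gamma,i}(x^*)}{\alpha_\gamma(x^*,i)}-1,$$
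uniformly in $\gamma\in\mathcal Y_0$.

The sum is at least $1$, so the limit lies between the sum and twice the sum. Fix $B$ small enough. By Proposition 4.2(iv), for some $C'>0$,
$${\rm var}_{\Psi(v)}=C'\exp\big[-\Lambda\{|v_1|+O(c)\}\big].\tag{7.7}$$

**Part (c): the averaged variance.** Define the periodic function
$$\mathsf V(t)=\int_0^\infty e^{-t'}\,{\rm var}_{\gamma^\circ(t-t')}\,dt'.$$
On the circle $v_1$ ranges over $[0,1/2]$, and $v_1\ge1/4$ on half of it. By (7.7), for small $c$ there is an interval of length $1$ on which ${\rm var}_{\gamma^\circ(t)}\ge C'e^{-\Lambda/10}$. There is also one of length $1/c$ on which ${\rm var}_{\gamma^\circ(t)}\le C'e^{-\Lambda/5}$. Evaluating $\mathsf V$ at their right ends gives
$$\max\mathsf V\ge\tfrac12C'e^{-\Lambda/10},\qquad\min\mathsf V\le e^{-1/c}\max\mathsf V+C'e^{-\Lambda/5}.$$
Thus $\min\mathsf V/\max\mathsf V\le e^{-1/c}+2e^{-\Lambda/10}$. This is at most $1/M$ if $c$ is small and then $d$ is large.

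**Part (c): the Gaussian approximation.** It suffices to treat the guarded algorithm, which agrees with the original one with probability tending to $1$. Each block of $\Gamma_m$ is a subsampled copy of a block of $\gamma^\sharp(s_m)$. So the remainder in (7.1) has mean $O(\log n)$.

The martingale increments have conditional variances $U_{\Gamma_m}(\tilde X_m)$, where
$$U_\gamma=\tilde P_\gamma\hat g_\gamma^2-(\tilde P_\gamma\hat g_\gamma)^2.$$
This function is bounded and Lipschitz in $\gamma$, and $\tilde\pi_\gamma(U_\gamma)={\rm var}_\gamma$. By (7.3) and (7.4),
$$\frac1n\langle\mathsf M\rangle_n-\frac1n\sum_{m\le n}{\rm var}_{\Gamma_m}\to0\quad\text{in }L^1 .$$
By (7.6) and a Riemann sum approximation, $n^{-1}\langle\mathsf M\rangle_n-\mathsf V(\log(n/n_0))$ tends to zero in probability when $n\to\infty$ and then $n_0\to\infty$.

A martingale array with uniformly vanishing increments, whose conditional variance tends in probability to a constant, is asymptotically normal with that variance [12, Corollary 3.1]. Suppose the double limit in (c) were not zero. We could then choose $n_0\to\infty$, with $n$ as large as we wish for each $n_0$, so that the Kolmogorov distance stays bounded below while $\mathsf V(\log(n/n_0))$ converges. The resulting array would contradict this theorem.

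Finally, $\mathsf V(\log(n/n_0))$ approaches both $\min\mathsf V$ and $\max\mathsf V$ along subsequences. The two Gaussian distribution functions differ by a fixed amount throughout some interval. For large $n_0$, the distribution function of $E_n$ therefore converges at no point of that interval, and $E_n$ has no limit law. ∎
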